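\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{The Number of Shifted Solves Needed for Large Discrete-time Non-symmetric Stein and Riccati Equations with Low-rank Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternating direction implicit (ADI) solvers for discrete-time non-symmetric algebraic Riccati equations (DTNAREs) rest on the expectation that a low-rank solution can be found with few shifted linear solves, at automatically generated shifts. This paper examines that expectation in exact arithmetic. For the linear (Stein) equation with contractive coefficients and stability margin of order \(1/\kappa\), a branching ADI algorithm is introduced. It reaches any error tolerance above \((\kappa/k)\sigma_{k+1}(X)\) with \(k\) block solves, up to a polylogarithmic factor, and needs no spectral information beyond \(\kappa\). A lower bound for all randomized methods that access the coefficients through products and shifted solves shows that the factor \(\kappa/k\) cannot be avoided. This determines the dimension-independent worst-case cost, up to logarithms, for every prescribed decay of the singular values. For the DTNARE, a cost proportional to the numerical rank, up to logarithms, is proved from a sufficiently accurate starting value. Without such a starting value, low rank can be of no help. There are polynomially conditioned DTNAREs with a stabilizing solution of rank one, which one ADI step with the right shift computes exactly, but for which every such method needs \(\Omega(\kappa)\) solves.
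\end{abstract}

\end{frontmatter}

\section{Introduction}
Open-loop Nash equilibria of linear-quadratic games are described by non-symmetric algebraic Riccati equations \cite{abou}. At large scale, the solution can only be stored in low-rank form, and the work is dominated by shifted linear solves. The recent algorithm DTNS-RADI \cite{zulfiqar} is designed for this setting. It constructs low-rank factors recursively and generates its shifts from Ritz values. This paper studies the question that underlies such a method: if the solution has low numerical rank, can it be found with correspondingly few solves?

The equation under study is the DTNARE
\begin{equation}
\mathcal{R}(X):=AX\hat A-X-AX\hat B(R+CX\hat B)^{-1}CX\hat A+B\hat C=0,\label{dtnare}
\end{equation}
with \(A\in\mathbb{C}^{n\times n}\), \(B\in\mathbb{C}^{n\times m}\), \(C\in\mathbb{C}^{p\times n}\), \(\hat A\in\mathbb{C}^{\hat n\times\hat n}\), \(\hat B\in\mathbb{C}^{\hat n\times p}\), \(\hat C\in\mathbb{C}^{m\times\hat n}\), and invertible \(R\in\mathbb{C}^{p\times p}\). The invertible mass matrices of \cite{zulfiqar} have been absorbed into the data. A solution is called stabilizing when both closed-loop matrices
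\[
A_{cl}=A-AX\hat B(R+CX\hat B)^{-1}C,\qquad \hat A_{cl}=\hat A-\hat B(R+CX\hat B)^{-1}CX\hat A
\]
have spectral radius less than one. For \(C=0\), equation \eqref{dtnare} becomes the non-symmetric Stein equation
\begin{equation}
\Lop X:=X-AX\hat A=B\hat C.\label{stein}
\end{equation}

Throughout, \(\|\cdot\|\) is the spectral norm, \(\sigma_j\) is the \(j\)-th largest singular value, and \(\T\) is the unit circle. For \(\kappa>1\), put \(\rho=(1-1/\kappa)^{1/2}\). A pair \((A,\hat A)\) is called \emph{\((\kappa,\omega)\)-stable} if there are \(T\) and \(\hat T\) with
\[
\|TAT^{-1}\|\le\rho,\qquad\|\hat T^{-1}\hat A\hat T\|\le\rho,\qquad \|T^{-1}\|=\|\hat T^{-1}\|=1,\qquad\|T\|\,\|\hat T\|\le\omega .
\]
Every Schur stable pair has this property for some \(\kappa\) and \(\omega\). The case \(\omega=1\) means that \(\|A\|,\|\hat A\|\le\rho\).

A \emph{query of width \(w\)} returns \(FV\) or \((F+\alpha I)^{-1}V\). The method chooses \(F\in\{A,A^*,\hat A,\hat A^*\}\), a shift \(\alpha\) for which the inverse exists, and a matrix \(V\) with at most \(w\) columns. A \emph{query method} is given all the other data, and learns about \(A\) and \(\hat A\) only through queries. It may be adaptive and randomized, and its remaining computations may be arbitrary measurable operations. ADI and rational Krylov methods with self-generated shifts belong to this class. Arithmetic is exact, and all constants implied by \(O(\cdot)\) are absolute.

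\section{Main Work}
Low-rank ADI methods are available for Sylvester equations \cite{blt}, symmetric Riccati equations \cite{radi}, and non-symmetric Riccati equations \cite{guoliang,zulfiqar}. In the linear case, the standard error bounds are Zolotarev numbers of sets that enclose the spectra or numerical ranges \cite{bt,batakci}. These also bound the singular values of \(X\) from above, but they can miss the actual decay \cite{bes}. For continuous-time non-symmetric Riccati equations, linear convergence with one repeated shift pair is proved in \cite{guoliang}. The self-generating shift strategies of \cite{bks,kuerschner,zulfiqar} are supported by experiments. None of these works bounds the number of solves in terms of the singular values of \(X\). Lower bounds for general randomized methods are known for matrix-vector products \cite{chewi,dem}, but those bounds do not apply once shifted solves are allowed.

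The first two subsections below give upper bounds in terms of the singular values of \(X\). The third gives lower bounds for all query methods.

\subsection{A Branching ADI Solver}
Applied to \eqref{stein} in complex arithmetic, \(k\) steps of DTNS-RADI with shifts \(|\alpha_i|,|\beta_i|>1\) leave the familiar ADI error
\begin{equation}
X-\bar X^{(k)}=\prod_{i=1}^k(I+\beta_iA)(A+\alpha_iI)^{-1}\;X\;\prod_{i=1}^k(I+\alpha_i\hat A)(\hat A+\beta_iI)^{-1}.\label{adi}
\end{equation}
For \(\alpha_i=\overline{\beta}_i\), each step passes the residual factors through an all-pass filter. The solver proposed here passes them through a lossless pair of filters instead. One residual of rank at most \(m\) is thereby replaced by two, each associated with half of the frequency range. The filters are built from Newman's product \cite{newman}. Lossless filter pairs \cite{vaid} and frequency-limited Gramians \cite{gawronski} are classical. The new point is that, if \(X\) has low rank, only a few frequency bands ever need to be split again.

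Fix an integer \(\ell\ge5\), put \(d=2\ell(\ell+1)\), and write \(f^\sharp(z)=\overline{f(\bar z)}\). Define polynomials \(P_+\) and \(P_-\) of degree \(2d\) by
\[
P_\pm(e^{\ii\vartheta})=e^{\ii d\vartheta}\prod_{i=0}^{\ell}\big(2^{-i}\pm\sin\vartheta\big)^{2\ell}.
\]
They have no common zero on \(\T\). By the Fej\'er--Riesz theorem, there is a polynomial \(P_0\) of degree \(2d\), without zeros in \(|z|\le1\), such that \(|P_0|^2=|P_+|^2+|P_-|^2\) on \(\T\). Set \(\varphi_\pm=P_\pm/P_0\). The left-hand side of
\begin{equation}
P_0(z)P_0^\sharp(y)-P_+(z)P_+^\sharp(y)-P_-(z)P_-^\sharp(y)=(1-zy)\sum_{i,i'=0}^{2d-1}c_{ii'}z^iy^{i'}\label{bezout}
\end{equation}
vanishes for \(z\in\T\) and \(y=1/z\). It is therefore divisible by \(1-zy\), which defines the numbers \(c_{ii'}\).

A \emph{node} \(v\) of level \(j\) is a dyadic arc of \(\T\) of length \(2\pi2^{-j}\). Its midpoint is \(\zeta_v\), and its counterclockwise and clockwise halves are \(v_+\) and \(v_-\). The root is \(\T\), with midpoint \(1\). Each node carries residual factors \(B_v\) and \(\hat C_v\), which equal \(B\) and \(\hat C\) at the root. Two operations are used.

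\begin{enumerate}
\item \emph{Splitting.} With \(A_v=\bar\zeta_vA\) and \(\hat A_v=\zeta_v\hat A\), set
\begin{equation}
\begin{gathered}
B_{v_\pm}=\varphi_\pm(A_v)B_v,\qquad \hat C_{v_\pm}=\hat C_v\,\varphi_\pm^\sharp(\hat A_v),\\
\Delta_v=\sum_{i,i'}c_{ii'}A_v^iP_0(A_v)^{-1}B_v\hat C_vP_0^\sharp(\hat A_v)^{-1}\hat A_v^{i'}.
\end{gathered}\label{split}
\end{equation}
This takes \(O(\ell^2)\) queries of width \(m\). By \eqref{bezout},
\begin{equation}
B_v\hat C_v-\Lop\Delta_v=B_{v_+}\hat C_{v_+}+B_{v_-}\hat C_{v_-}.\label{splitres}
\end{equation}
\item \emph{Local solve}, for \(j\ge5\). Put \(t=2^{4-j}\) and \(u_v(z)=t/\big(1-(1-t)\bar\zeta_vz\big)\). Call \(Y\) \emph{admissible} if
\[
Y=\sum_{i,i'=1}^{\ell}u_v(A)^iB_v\,\tilde x_{ii'}\,\hat C_v\,u_v^\sharp(\hat A)^{i'},\qquad \tilde x_{ii'}\in\mathbb{C}^{m\times m}.
\]
Let \(Y_v\) be an admissible matrix that minimizes the weighted residual
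\begin{equation}
\varepsilon_v(Y)=\big\|u_v(A)^{-1}\big(B_v\hat C_v-\Lop Y\big)u_v^\sharp(\hat A)^{-1}\big\|.\label{local}
\end{equation}
This takes \(O(\ell)\) queries of width \(m\), followed by a convex problem with matrices of order \(O(m\ell)\).
\end{enumerate}

\subsection{Algorithm}
Algorithm \ref{alg} splits an arc only when the local solve on it is not accurate enough. All of its shifts are determined by \(\ell\) and by the arcs that it visits. The sum \(\bar X\) is kept in factored form.

\begin{algorithm}[!h]
\caption{Branching ADI}\label{alg}
\DontPrintSemicolon
\KwIn{Data of \eqref{stein}; residual tolerance \(\tau>0\); parameters \(\omega\) and \(\ell\).}
\KwOut{Low-rank approximation \(\bar X\) of \(X\).}
Set \(\bar X=0\) and \(\theta=\tau/(16\ell\omega)\), and put the root in the list of open nodes.\;
\While{the list is not empty}{
Remove a node \(v\). If its level is at least \(5\), compute \(Y_v\).\;
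\eIf{the level of \(v\) is at least \(5\) and \(\varepsilon_v(Y_v)\le\theta\)}
{Accept \(v\) and set \(\bar X\gets\bar X+Y_v\).\;}
{Split \(v\) by \eqref{split}, set \(\bar X\gets\bar X+\Delta_v\), and add \(v_+\) and \(v_-\) to the list.\;}
}
\end{algorithm}

\begin{theorem}\label{th1}
Let \((A,\hat A)\) be \((\kappa,\omega)\)-stable, let \(X\) solve \eqref{stein}, and let \(\ell\ge5\) satisfy \(2^\ell/\ell\ge2^{11}\omega^2\|X\|/\tau\). Then the following statements hold:
\begin{enumerate}
\item Algorithm \ref{alg} terminates, with \(\|B\hat C-\Lop\bar X\|\le\tau\) and \(\|X-\bar X\|\le\kappa\tau\).
\item For every integer \(k\ge1\) such that \(\omega^2\sigma_{k+1}(X)\le k\tau\), the algorithm makes \(O(k\ell^4)\) queries of width \(m\).
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The algorithm is not told \(k\), \(T\), or \(\hat T\). Since \(\|X\|\le\kappa\omega\|B\hat C\|\), a value \(\ell=O\big(\log(2+\kappa\omega\|B\hat C\|/\tau)\big)\) can be fixed in advance.

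For the DTNARE, Algorithm \ref{alg} serves as the inner solver of Newton's method, as ADI does in \cite{newtonadi}. Put \(S=\hat BR^{-1}C\). Given \(Y\) of rank at most \(r\) and a bound \(e\ge\|X-Y\|\), one step applies Algorithm \ref{alg}, with \(\tau=e/(16\kappa)\), to
\begin{equation}
Z-A_YZ\hat A_Y=\mathcal{R}(Y),\qquad A_Y=A(I+YS)^{-1},\quad\hat A_Y=(I+SY)^{-1}\hat A.\label{newton}
\end{equation}
It then replaces \(Y\) by a best rank-\(r\) approximation of \(Y+\bar Z\), and \(e\) by \(e/2\).

Solves with \(A_Y\) and \(\hat A_Y\) reduce to queries by the Sherman--Morrison--Woodbury formula, provided that the shifted open-loop matrices are invertible. This is automatic when \(A\) and \(\hat A\) are Schur stable. In general, it holds after replacing \((A,\hat A)\) by \((\bar\zeta A,\zeta\hat A)\), for all but finitely many \(\zeta\in\T\). This replacement does not change \eqref{dtnare}, and it is assumed to have been made.

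\begin{theorem}\label{th2}
Let \(X\) be a stabilizing solution of \eqref{dtnare} such that \((A_{cl},\hat A_{cl})\) is \((\kappa,\omega)\)-stable, and put \(\gamma=\|\hat B(R+CX\hat B)^{-1}C\|\). Let \(Y_0\) have rank at most \(r\), where \(r\ge1\). Suppose that \(0<\eta<e_0\) and
\[
\|X-Y_0\|\le e_0,\qquad 32\kappa^2\omega^4\gamma e_0\le1,\qquad 8\kappa\omega^2\sigma_{r+1}(X)\le\eta .
\]
Then \(\lceil\log_2(e_0/\eta)\rceil\) steps give a matrix \(Y\) of rank at most \(r\) with \(\|X-Y\|\le\eta\). Each step makes \(O\big(r\log^4(2\kappa\omega)\big)\) queries of width \(O(m+p+r)\).
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Limits of Automatic Shift Generation}
Two features of these theorems could appear to be defects of the analysis. For \(\omega=1\), Theorem \ref{th1} loses the factor \(\kappa/k\) against the best rank-\(k\) error. Theorem \ref{th2} needs a good starting value unless \(\gamma=0\). This subsection shows that no query method can avoid either feature. In both theorems below, \(c>0\) and \(k_0\) are absolute constants, and the dimension of the hard equations is large, depending on \(\kappa\) and \(w\).

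\begin{theorem}\label{th3}
Let \(s_1\ge s_2\ge\dots\ge0\) and \(0<\eta\le s_1/9\). Consider the class of equations \eqref{stein} with \(\|A\|,\|\hat A\|\le\rho\) and \(\sigma_j(X)\le s_j\) for all \(j\). Define the integer
\[
k_\star=\min\big\{k\ge1:\ \kappa s_{k+1}\le k\eta\ \text{ or }\ k\ge\kappa\big\}.
\]
\begin{enumerate}
\item Every equation in the class can be solved with error at most \(\eta\) by \(O\big(k_\star\log^4(\kappa s_1/\eta)\big)\) deterministic queries of width \(m\).
\item Let \(k_\star\ge k_0\). For every \(w\), there is a probability distribution on the class, with \(m=1\) and normal \(A\) and \(\hat A\), on which every query method with at most \(ck_\star\) queries of width \(w\) has error larger than \(\eta\) with probability at least \(0.9\). On each of these equations, one ADI step with suitable shifts has error at most \(\eta\).
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th4}
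For every \(\kappa\ge k_0\) and every \(w\), there is a probability distribution on DTNAREs \eqref{dtnare} with \(m=p=\hat n=1\) such that the following statements hold:
\begin{enumerate}
\item \(A\) is normal and \(\|A\|,|\hat A|\le\rho\). There is a stabilizing solution \(X\), of rank one, and \((A_{cl},\hat A_{cl})\) is \((\kappa,\omega)\)-stable. The numbers \(\omega\), \(\gamma\), \(\|X\|\), and the norms of the data are bounded by a fixed polynomial in \(\kappa\).
\item One step of DTNS-RADI in complex arithmetic, with \(\alpha_1=-1/\hat A_{cl}\), returns \(X\) exactly.
\item The output \(Y\) of every query method with at most \(c\kappa\) queries of width \(w\) satisfies \(\|X-Y\|>\|X\|/2\) with probability at least \(0.9\).
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorems \ref{th3} and \ref{th4}]
See Appendices C, D, and E.
\end{proof}

Thus excellent shifts may exist although no strategy can find them cheaply. For the equations of Theorem \ref{th4}, the difficulty lies in reaching a neighborhood of \(X\). From a distance \(\kappa^{-O(1)}\), Theorem \ref{th2} gains each further bit with \(O(\log^4\kappa)\) queries.

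\section{Examples}
The examples in this section are analytical. No numerical experiments are reported, and the constants have not been optimized.

\subsection{Example 1}
For exponential decay, \(s_j=e^{-j/r}\) with \(r\ge1\), one has \(k_\star=O(r\log(\kappa/\eta))\). The cost in Theorem \ref{th3} is then \(r\) times a polylogarithmic factor, wherever the spectra lie in the disc \(|z|\le\rho\). For algebraic decay, \(s_j=j^{-a}\) with fixed \(a>0\), the number \(k_\star\) is of order
\[
\min\big\{\kappa,\ (\kappa/\eta)^{1/(1+a)}\big\}.
\]
The numerical rank is at most \(\eta^{-1/a}\), independently of \(\kappa\). Nevertheless, the worst-case cost of every query method grows like a power of \(\kappa\).

\subsection{Example 2}
Theorem \ref{th1} cannot be obtained by a better choice of shifts in \eqref{adi}. Let \(J\) be the \(n\times n\) lower shift matrix, and take \(A=\rho J\), \(\hat A=\rho J^\top\), and \(B\hat C=e_1e_1^\top-\rho^2e_2e_2^\top\). Then \(X=e_1e_1^\top\), and the error \eqref{adi} has norm \(\|f(A)e_1\|\,\|\hat f(A)e_1\|\), where
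\[
f(z)=\prod_{i=1}^k\frac{z+1/\beta_i}{1+z/\alpha_i},\qquad\hat f(z)=\prod_{i=1}^k\frac{z+1/\alpha_i}{1+z/\beta_i}.
\]
As \(n\to\infty\), the two norms tend, uniformly in the shifts, to the root mean squares of \(f\) and \(\hat f\) on \(|z|=\rho\). By Jensen's formula, each of these is at least \(\rho^k\). For large \(n\), every choice of \(k\) shift pairs therefore leaves an error of at least \(\frac12(1-1/\kappa)^k\). Algorithm \ref{alg} needs only \(O(\ell^4)\) queries. Suboptimal behavior of ADI for \(m>1\) has been observed numerically in \cite{gilles}.

\section{Conclusion}
For non-symmetric Stein equations with contractive coefficients, the worst-case number of shifted solves has been determined, up to logarithms, for every decay profile of the solution. It is governed by the first index at which \((\kappa/k)\sigma_{k+1}\) falls below the tolerance, capped at \(\kappa\). Below the cap, a branching ADI algorithm attains it without spectral enclosures. For DTNAREs, a cost proportional to the numerical rank, up to logarithms, holds near the stabilizing solution. Globally, even a solution of rank one can require \(\Omega(\kappa)\) solves. A general guarantee of fast convergence for an autonomous DTNARE solver must therefore assume more than low rank and polynomially bounded conditioning. The exact logarithmic factors and the behavior of the algorithm in floating-point arithmetic remain open.

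\section*{Appendix}
Two standard facts are used. First, let \(F\) be a contraction, and let \(f_i\) be rational functions without poles in \(|z|\le1\). By Sz.-Nagy's dilation theorem \cite{nagy}, the matrices \(f_i(F)\) are compressions of the same functions of a unitary operator. Hence
\begin{equation}
\Big\|\sum_if_i(F)f_i(F)^*\Big\|,\ \Big\|\sum_if_i(F)^*f_i(F)\Big\|\ \le\ \max_{\T}\sum_i|f_i|^2.\label{vn}
\end{equation}
Second, if \(\lambda\) runs over \(N\) equispaced points of \(\T\) and \(|y|\ne1\), the Fourier series of the Poisson kernel gives
\begin{equation}
\sum_\lambda\frac{\big|1-|y|^2\big|}{|y-\lambda|^2}\le N\,\frac{1+|y|^N}{\big|1-|y|^N\big|}.\label{poisson}
\end{equation}

\subsection*{A. Proof of Theorem \ref{th1}}
Replace \(A,\hat A,B,\hat C,X\) by \(TAT^{-1},\hat T^{-1}\hat A\hat T,TB,\hat C\hat T,TX\hat T\). Then \(A\) and \(\hat A\) are contractions and \(\|\Lop^{-1}\|\le\kappa\). Splitting and admissibility are unaffected, and \(\|Z\|\le\|TZ\hat T\|\le\omega\|Z\|\) for all \(Z\). In the new coordinates, an accepted node therefore has \(\varepsilon_v(Y_v)\le\omega\theta\), and a node is accepted whenever some admissible \(Y\) has \(\varepsilon_v(Y)\le\theta\). It suffices to prove the error bounds in these coordinates. The hypotheses give
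\begin{equation}
2^{7-\ell}\|X\|\le\theta,\qquad\sigma:=\sigma_{k+1}(X)\le16k\ell\theta.\label{hyp}
\end{equation}

Write \(f\langle Z\rangle=f(A)Zf^\sharp(\hat A)\). These maps commute with each other and with \(\Lop\). Let \(f_v\) be the product of the rotated filters on the path from the root to \(v\). Then \(B_v=f_v(A)B\), \(\hat C_v=\hat Cf_v^\sharp(\hat A)\), and \(|f_v|\le1\) on \(\T\).

\medskip\noindent\emph{Step 1: scalar estimates.}
If \(x=\sin\vartheta\ge2^{-\ell}\), then \(x\le2^{-i}\le2x\) for some \(0\le i\le\ell\). For this \(i\), the ratio \(|2^{-i}-x|/(2^{-i}+x)\) is at most \(1/3\), and the other such ratios are at most \(1\). Thus \(|\varphi_-(e^{\ii\vartheta})|\le9^{-\ell}\). The symmetric statement holds for \(\varphi_+\). By induction on the level, \(|f_v|\le9^{-\ell}\) at all points of \(\T\) whose angular distance from \(v\) exceeds \(\pi2^{-\ell}\).

Let \(v\) have level \(5\le j\le\ell\). Put \(t=2^{4-j}\), \(a=1-t\ge\frac12\), and
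\[
\mathsf b_v(z)=\frac{\bar\zeta_vz-a}{1-a\bar\zeta_vz},\qquad\psi_v=\frac{1-\mathsf b_v}{2},\qquad g_v=\frac{f_v}{u_v^2}.
\]
On \(\T\), one has \(|1-a\bar\zeta_vz|^2=t^2+a|z-\zeta_v|^2\). It follows that
\[
|\mathsf b_v|=1,\qquad|\psi_v|\le\min\{1,|z-\zeta_v|/t\},\qquad|1-\psi_v|\le|u_v|\le\min\{1,\sqrt2\,t/|z-\zeta_v|\}.
\]
Where \(|z-\zeta_v|\le t/2\), one has \(|u_v|^{-2}\le5/4\) and \(|\psi_v|\le1/2\). Elsewhere, \(|f_v|\le9^{-\ell}\) because \(t/2>2\pi2^{-j}\), while \(|u_v|^{-2}\le4/t^2\le4^\ell\). Therefore
\begin{equation}
|g_v|\le2,\qquad|g_v\psi_v^\ell|\le2^{1-\ell}\qquad\text{on }\T.\label{g}
\end{equation}
Sums over all nodes of level \(j\) satisfy, on \(\T\),
\begin{equation}
\sum_v|u_v|^2\le11,\qquad\sum_v|1-\psi_v^\ell|^2=O(\ell).\label{sums}
\end{equation}
The first bound follows from \eqref{poisson}, since \(2^jt=16\) and \(a^{2^j}\le e^{-16}\). For the second, the node whose midpoint is the \(i\)-th nearest to \(z\) has \(|u_v(z)|=O(1/i)\), and so \(|1-\psi_v(z)^\ell|\le\min\{2,O(\ell/i)\}\).

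\medskip\noindent\emph{Step 2: termination and accuracy.}
The identity \((1-az)(1-ay)-(z-a)(y-a)=(1-a^2)(1-zy)\) gives, for every \(Z\),
\begin{equation}
Z-\mathsf b_v\langle Z\rangle=\frac{1+a}{t}\,u_v\langle\Lop Z\rangle,\qquad\text{and hence}\qquad\|u_v\langle\Lop Z\rangle\|\le2t\|Z\|.\label{onestep}
\end{equation}
Put \(Z_v=g_v\langle X\rangle\), so that \(B_v\hat C_v=\Lop\big(u_v^2\langle Z_v\rangle\big)\). For every \(Z'\), it follows that
\begin{equation}
\varepsilon_v\big(u_v^2\langle Z'\rangle\big)=\|u_v\langle\Lop(Z_v-Z')\rangle\|\le2t\|Z_v-Z'\|.\label{eps}
\end{equation}
By \eqref{vn} and \eqref{g}, the choice \(Z'=0\) gives \(\varepsilon_v(0)\le2^{7-j}\|X\|\). Every node of level \(\ell\) is therefore accepted, by \eqref{hyp}, and the algorithm terminates.

By \eqref{splitres}, the final residual is a sum \(\sum_vu_v\langle N_v\rangle\) over the accepted nodes, with \(\|N_v\|\le\omega\theta\). Write this sum as a block row times a block-diagonal matrix times a block column. By \eqref{vn} and \eqref{sums}, its norm is at most \(11\ell\omega\theta\le\tau\). The error is at most \(\kappa\) times the residual, which proves the first statement.

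\medskip\noindent\emph{Step 3: few nodes are split.}
Let \(X=X_k+X'\), where \(X_k\) is a truncated singular value decomposition of rank at most \(k\) and \(\|X'\|=\sigma\). Let the columns of \(V\) and \(W\) be the left and right singular vectors of \(X_k\). Call \(v\) \emph{regular} if
\[
\big\|(I-\psi_v(A)^\ell)V\big\|\le\tfrac12\qquad\text{and}\qquad\big\|W^*(I-\psi_v^\sharp(\hat A)^\ell)\big\|\le\tfrac12 .
\]
By \eqref{vn} and \eqref{sums}, the squared Frobenius norms of these matrices sum to \(O(k\ell)\) over one level. Each level therefore has only \(O(k\ell)\) nodes that are not regular.

Fix a regular node and drop the index \(v\) from the functions. Let \(\mathcal K\) be the span of the columns of \(u(A)^iB\), \(1\le i\le\ell\). Let \(\mathsf l\) denote left multiplication by \(\mathsf b(A)\), and \(\mathsf r\) right multiplication by \(\mathsf b^\sharp(\hat A)\). Since \((1-\mathsf r)-(\mathsf l-1)\mathsf r=1-\mathsf{lr}\),
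\[
(1-\mathsf r)^\ell-(\mathsf l-1)^\ell\mathsf r^\ell=\sum_{i=0}^{\ell-1}(1-\mathsf r)^{\ell-1-i}(\mathsf l-1)^i\mathsf r^i\,(1-\mathsf{lr}).
\]
By \eqref{onestep}, the columns of \((1-\mathsf{lr})X\) lie in the range of \(u(A)B\). Moreover, \(\mathsf b\) is an affine function of \(u\). Applying the last identity to \(X\) thus shows that the columns of
\[
X\psi^\sharp(\hat A)^\ell-(-1)^\ell\psi(A)^\ell X\,\mathsf b^\sharp(\hat A)^\ell
\]
lie in \(\mathcal K\). Let \(\Pi\) be the orthogonal projector onto \(g(A)\mathcal K\). Then \eqref{g} gives
\[
\big\|(I-\Pi)g(A)X\psi^\sharp(\hat A)^\ell\big\|\le2^{1-\ell}\|X\|.
\]
By regularity, \(G=(W^*\psi^\sharp(\hat A)^\ell W)^{-1}\) exists and \(\|G\|\le2\). Since \(X_k=X_kWW^*\),
\[
X=(X-X')\,\psi^\sharp(\hat A)^\ell WGW^*+X'.
\]
Hence \(\|(I-\Pi)g(A)X\|\le2^{2-\ell}\|X\|+6\sigma\), and so \(\|(I-\Pi)Z_v\|\le2^{3-\ell}\|X\|+12\sigma\).

The same argument applied to the rows gives the same bound for \(Z_v(I-\hat\Pi)\). Here \(\hat\Pi\) is the orthogonal projector associated with the rows of \(\hat C(gu^i)^\sharp(\hat A)\), \(1\le i\le\ell\). The matrix \(Y=u^2\langle\Pi Z_v\hat\Pi\rangle\) is admissible, because \(u^2g=f_v\). By \eqref{eps} and \eqref{hyp},
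\[
\varepsilon_v(Y)\le2t\big(2^{4-\ell}\|X\|+24\sigma\big)\le\big(\tfrac18+768\,tk\ell\big)\theta .
\]
This is at most \(\theta\) when \(2^j\ge2^{14}k\ell\). On such levels, every regular node is accepted. Every other level has only \(O(k\ell)\) nodes. In total, \(O(k\ell^2)\) nodes are visited, at a cost of \(O(\ell^2)\) queries each. \qed

\subsection*{B. Proof of Theorem \ref{th2}}
Suppose that \(Y\) has rank at most \(r\), and that \(E=X-Y\) satisfies \(\|E\|\le e\), where \(\eta<e\le e_0\). Put \(S_X=(I+SX)^{-1}S=\hat B(R+CX\hat B)^{-1}C\). Then \(I+SY=(I+SX)(I-S_XE)\) and \(I+YS=(I-ES_X)(I+XS)\), so that
\[
A_Y=A_{cl}(I-ES_X)^{-1},\qquad\hat A_Y=(I-S_XE)^{-1}\hat A_{cl}.
\]
In the coordinates given by \(T\) and \(\hat T\), the matrices \(ES_X\) and \(S_XE\) have norm at most \(\omega\gamma e\le1/(4\kappa)\). The inverses therefore exist. Since \(\rho^2(1-\frac1{4\kappa})^{-2}\le1-\frac1{2\kappa}\), the pair \((A_Y,\hat A_Y)\) is \((2\kappa,\omega)\)-stable.

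The Woodbury identity gives \(\mathcal R(Y)=AY(I+SY)^{-1}\hat A-Y+B\hat C\), which has rank at most \(m+2r\). Subtracting \(\mathcal R(X)=0\) yields
\[
\mathcal R(Y)=E-A_YE\hat A_{cl}=E-A_YE\hat A_Y+A_YES_XE\hat A_Y .
\]
The solution of \eqref{newton} thus satisfies \(\|Z-E\|\le2\kappa\gamma\omega^2e^2\le e/(16\kappa\omega^2)\). Also, \(\sigma_{2r+1}(E)\le\sigma_{r+1}(X)\le e/(8\kappa\omega^2)\). Hence \(\|Z\|\le2e\) and \(\omega^2\sigma_{2r+1}(Z)\le3\tau\).

Theorem \ref{th1} now applies with \(k=3r\) and \(\ell=O(\log(2\kappa\omega))\). It gives the stated number of queries and \(\|Z-\bar Z\|\le2\kappa\tau=e/8\). Therefore \(\|X-Y-\bar Z\|\le3e/16\). After truncation to rank \(r\), the error is at most \(\sigma_{r+1}(X)+3e/8\le e/2\). The theorem follows by induction. \qed

\subsection*{C. A Mode That Queries Cannot Find}
Both lower bounds hide one heavily weighted mode among many modes with random weights. Let \(L\ge1\) be an integer, put \(N=10^4L\), and define
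\[
\Lambda=\{\lambda:\lambda^N=\ii\},\qquad\hat\Lambda=\{\lambda:\lambda^N=-\ii\},\qquad\mathcal Z=\{\zeta:\zeta^L=1\}.
\]
For \(\zeta\in\mathcal Z\) and \(\lambda\in\Lambda\cup\hat\Lambda\), put
\[
D_\zeta(z)=\frac1L\sum_{i=0}^{L-1}(\bar\zeta z)^i,\qquad\Gamma_\lambda=\frac{D_\zeta(\lambda)}{N}\sum_{i=0}^{2L-1}(\zeta\bar\lambda)^i,\qquad h^0_\lambda=\operatorname{Re}\big(\Gamma_\lambda D_\zeta(\lambda)\big).
\]
The Cauchy--Schwarz inequality and discrete orthogonality give, on each of the two grids,
\begin{equation}
|h^0_\lambda|\le|\Gamma_\lambda|\le2\cdot10^{-4},\qquad\sum_\lambda|\Gamma_\lambda|\le\sqrt2.\label{gamma}
\end{equation}
Draw \(\zeta\) uniformly from \(\mathcal Z\), and \(\xi=(\xi_\lambda)_{\lambda\in\Lambda\cup\hat\Lambda}\) uniformly from \([1,2]^{2N}\). Define the weights
\[
\mu_\zeta=8,\qquad\mu_\lambda=\xi_\lambda-8h^0_\lambda\in[0.99,2.01].
\]
Let \(U\) be a diagonal matrix whose eigenvalues are the \(4N\)-th roots of unity, each with multiplicity \(M\). Fix a unit eigenvector \(e_\lambda\) for each eigenvalue, and set
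\[
b=\sum_{\lambda\in\Lambda\cup\{\zeta\}}\sqrt{\mu_\lambda}\,e_\lambda,\qquad\hat b=\sum_{\lambda\in\hat\Lambda\cup\{\zeta\}}\sqrt{\mu_\lambda}\,e_\lambda .
\]
Finally, let \(Q\) and \(\hat Q\) be Haar unitary matrices. All the draws are independent.

\begin{lemma}\label{hide}
Let \(M\) be large enough, depending on \(L\) and \(w\). Suppose that a query method is given \(Qb\) and \(\hat Q\hat b\), makes \(k\le10^{-11}L\) queries of width \(w\) to \(QUQ^*\), \(\hat QU\hat Q^*\), and their adjoints, and returns a unit vector \(x\). Then \(|x^*Qe_\zeta|\le1/10\) with probability at least \(0.95\).
\end{lemma}

\begin{proof}
Each query applies a M\"obius function of one of the two unitary matrices, whose pole is not an eigenvalue of \(U\). Let \(q_j\) be the product of the denominators of the first \(j\) such functions. Define the nested spaces
\[
\mathcal F_j=\{P/q_j:\deg P\le j\},\qquad\mathcal T_j=\{P/|q_j|^4:P\text{ a real trigonometric polynomial},\ \deg P\le2j\}.
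\]
Their elements are regarded as functions on the spectrum of \(U\).

\medskip\noindent\emph{Step 1: reduction to scalar moments.}
The Haar matrices are exposed gradually, as in \cite{chewi,dem}. Only \(Q\) is described, since \(\hat Q\) is treated in the same way. Let \(\mathcal V\) be the span of the vectors sent or received so far, including \(Qb\), and suppose that \(Q^*\) has been exposed on \(\mathcal V\). Conditionally, \(Q\) is a Haar isometry from \((Q^*\mathcal V)^\perp\) onto \(\mathcal V^\perp\).

If the method sends a new direction in \(\mathcal V^\perp\), its preimage can thus be generated by orthonormalizing a fresh standard complex Gaussian vector \(g_i\) against \(Q^*\mathcal V\). If the preimage of an answer contains a new direction, its image is a uniform unit vector in \(\mathcal V^\perp\). Regard the output \(x\) as one last vector sent, and put \(s=kw+1\) and \(g_0=b\). After \(j\) queries, every exposed preimage has the form
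\begin{equation}
\sum_{i=0}^sf_i(U)g_i,\qquad f_i\in\mathcal F_j.\label{form}
\end{equation}
The functions \(f_i\), and everything seen by the method, can be computed from independent coins and the numbers \(g_i^*\phi(U)g_{i'}\), where \(\phi\in\operatorname{span}\overline{\mathcal F_j}\mathcal F_j\).

Let \(G_\lambda\) be the \(M\times s\) block of \([g_1,\dots,g_s]\) in the eigenspace of \(\lambda\). Its polar decomposition is \(G_\lambda=O_\lambda W_\lambda^{1/2}\), where \(O_\lambda\) is a Haar isometry independent of \(W_\lambda\). Put \(o_\lambda=G_\lambda^*e_\lambda=W_\lambda^{1/2}O_\lambda^*e_\lambda\). The required numbers are the entries of
\begin{equation}
\sum_\lambda\phi(\lambda)\mu_\lambda,\qquad\sum_\lambda\phi(\lambda)\sqrt{\mu_\lambda}\,o_\lambda,\qquad\sum_\lambda\phi(\lambda)W_\lambda\label{gram}
\end{equation}
and their conjugates. The first two sums run over \(\Lambda\cup\{\zeta\}\), and the third over all eigenvalues.

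As \(M\to\infty\), \(W_\lambda/M\to I\) in probability. Also, \(O_\lambda^*e_\lambda\) is distributed like \(s\) coordinates of a uniform unit vector in \(\mathbb{C}^M\), so \(\sqrt M\,O_\lambda^*e_\lambda\) converges in total variation to a standard Gaussian vector \cite{df}. At a total variation cost \(o(1)\), the \(o_\lambda\) may therefore be taken independent of the \(W_\lambda\).

After this change, the third sum in \eqref{gram} is generated by coins alone. The second is a circular Gaussian process in \(\phi\), with covariance \(\big(\sum_\lambda\phi(\lambda)\overline{\phi'(\lambda)}\mu_\lambda\big)I_s\). It can be sampled sequentially from these covariances. Consequently, up to \(o(1)\) in total variation, \(q_k\) is produced by a randomized \emph{strategy} which, after choosing \(q_j\), learns only
\begin{equation}
8\phi(\zeta)+\sum_{\lambda\in\Lambda}\mu_\lambda\phi(\lambda)\qquad\text{and}\qquad8\phi(\zeta)+\sum_{\lambda\in\hat\Lambda}\mu_\lambda\phi(\lambda),\qquad\phi\in\mathcal T_j.\label{moments}
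\end{equation}
On inconsistent data, the strategy continues in some fixed way.

\medskip\noindent\emph{Step 2: a quadrature rule for most sites.}
Give the polynomials of degree less than \(L\) the norm \(\|P\|^2=\sum_{z\in\mathcal Z}|P(z)|^2\). The \(D_\zeta\) form an orthonormal basis, and \(\max_\T|P|\le\|P\|\). On \(\T\), the function \(z^{2k}|q_k|^4\) is a polynomial of degree at most \(4k\). Its multiples by polynomials of degree less than \(L-4k\) form a subspace of codimension \(4k\). Let \(\Psi_\zeta\) be the orthogonal projection of \(D_\zeta\) onto this subspace. Then
\[
\sum_{\zeta\in\mathcal Z}\|\Psi_\zeta-D_\zeta\|^2=4k.
\]
Call \(\zeta\) \emph{hidden} if \(\|\Psi_\zeta-D_\zeta\|\le\epsilon_0:=10^{-4}\). For every \(q_k\), at least \(99\%\) of the sites are hidden.

For a hidden site, \(\Psi_\zeta(\zeta)=1-\|\Psi_\zeta-D_\zeta\|^2\). Hence \(\Psi=\Psi_\zeta/\Psi_\zeta(\zeta)\) satisfies \(|\Psi-D_\zeta|\le2\epsilon_0\) on \(\T\). Put \(h_\lambda=\operatorname{Re}(\Gamma_\lambda\Psi(\lambda))\). For \(\phi\in\mathcal T_k\), the function \(P=\phi\Psi D_\zeta\) is a polynomial of degree less than \(2L\), and \(P(\zeta)=\phi(\zeta)\). On either grid, such a polynomial satisfies \(P(\zeta)=N^{-1}\sum_\lambda P(\lambda)\sum_{i<2L}(\zeta\bar\lambda)^i\). Taking real parts gives
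\begin{equation}
\phi(\zeta)=\sum_{\lambda\in\Lambda}h_\lambda\phi(\lambda)=\sum_{\lambda\in\hat\Lambda}h_\lambda\phi(\lambda)\quad(\phi\in\mathcal T_k),\qquad|h_\lambda-h^0_\lambda|\le2\epsilon_0|\Gamma_\lambda|.\label{quad}
\end{equation}

\medskip\noindent\emph{Step 3: the planted site remains hidden.}
Fix the coins. The \emph{planted run} of the strategy receives the answers \eqref{moments}. The \emph{null run} instead receives the sums \(\sum_\lambda\xi_\lambda\phi(\lambda)\) over the two grids. The null run does not involve \(\zeta\), so \(\zeta\) is hidden at its end with probability at least \(0.99\). In that event, put
\[
\xi'=\xi-8(h-h^0).
\]
By \eqref{quad} and induction on \(j\), the planted run on \(\xi'\) receives the same answers as the null run on \(\xi\). It therefore produces the same \(q_k\), and \(\zeta\) is hidden in that run as well.

The bound \(|\xi'_\lambda-\xi_\lambda|\le16\epsilon_0|\Gamma_\lambda|\) does not depend on \(\xi\). By \eqref{gamma}, the probability that \(\xi'\) leaves the cube \([1,2]^{2N}\) is at most \(64\sqrt2\,\epsilon_0<0.01\).

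It remains to check that, for fixed \(\zeta\), the map \(\xi\mapsto\xi'\) is injective and preserves Lebesgue measure. An element of \(\mathcal T_k\) is determined by its values on either grid. The successive questions can therefore be orthonormalized in \(\mathbb{R}^{2N}\). After the last answer, complete them to an orthonormal basis \(\phi_1,\dots,\phi_{2N}\). Put \(y_i=\langle\phi_i,\xi\rangle\) in the null run, and \(y_i=\langle\phi_i,\xi'\rangle+c_i\) in the planted run. For a question, \(c_i=8\phi_i(\zeta)-8\langle\phi_i,h^0\rangle\). For a completing vector, let \(c_i=8\langle\phi_i,h-h^0\rangle\) if \(\zeta\) is hidden, and \(c_i=0\) otherwise.

Both \(\phi_i\) and \(c_i\) are functions of \(y_1,\dots,y_{i-1}\). By Fubini's theorem and induction on the dimension, \(\xi\mapsto y\) and \(\xi'\mapsto y\) are measure-preserving bijections of \(\mathbb{R}^{2N}\). When \(\zeta\) is hidden, the first map followed by the inverse of the second is \(\xi\mapsto\xi-\sum_ic_i\phi_i=\xi-8(h-h^0)\), as required. Hence \(\zeta\) is hidden in the planted run with probability at least \(0.98\). For the original method, this probability is at least \(0.98-o(1)\).

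\medskip\noindent\emph{Step 4: the output.}
Suppose that \(\zeta\) is hidden. For \(f\in\mathcal F_k\), one has \(|f|^2\in\mathcal T_k\). By \eqref{gamma} and \eqref{quad},
\[
|e_\zeta^*f(U)b|^2=8\sum_{\lambda\in\Lambda}h_\lambda|f(\lambda)|^2\le\tfrac1{400}\|f(U)b\|^2.
\]
By \eqref{form}, \(Q^*x=f_0(U)b+x'\) with \(x'\in\bigoplus_\lambda\operatorname{Ran}G_\lambda\). The largest cosine between this space and the span of the \(e_\lambda\) is \(\epsilon=\max_\lambda\|O_\lambda^*e_\lambda\|\), which tends to zero in probability. Both summands have norm at most \((1-\epsilon^2)^{-1/2}\). Thus \(|x^*Qe_\zeta|\le(\frac1{20}+\epsilon)(1-\epsilon^2)^{-1/2}\), and the lemma follows for large \(M\).
\end{proof}

\subsection*{D. Proof of Theorem \ref{th3}}
If \(\kappa s_{k_\star+1}\le k_\star\eta\), the first statement is Theorem \ref{th1} with \(\omega=1\) and \(\tau=\eta/\kappa\). Otherwise \(k_\star\ge\kappa\), and it suffices to sum \(\lceil\kappa\log(s_1/\eta)\rceil\) terms of \(X=\sum_iA^iB\hat C\hat A^i\).

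For the second statement, let \(N\) be the largest multiple of \(10^4\) with \(7N\le k_\star-1\). In particular, \(7N<\kappa\). With the notation of Appendix C, take
\[
A=\rho\,QUQ^*,\qquad B=Qb,\qquad\hat A=\rho\,\hat QU^*\hat Q^*,\qquad\hat C=(\eta/\kappa)(\hat Q\hat b)^*.
\]
Then
\[
\frac\kappa\eta\,Q^*X\hat Q=\sum_{\lambda\in\Lambda\cup\{\zeta\}}\ \sum_{\lambda'\in\hat\Lambda\cup\{\zeta\}}\frac{\sqrt{\mu_\lambda\mu_{\lambda'}}}{1-\rho^2\lambda\bar\lambda'}\,e_\lambda e_{\lambda'}^*=:8\kappa\,e_\zeta e_\zeta^*+\Delta .
\]
Let \(\lambda\) and \(\lambda'\) run over two grids of \(N\) equispaced points, with \((\lambda\bar\lambda')^N=\delta\in\{-1,\ii\}\). The expansion
\[
\frac1{1-\rho^2\lambda\bar\lambda'}=\frac1{1-\delta\rho^{2N}}\sum_{i=0}^{N-1}\rho^{2i}\lambda^i\bar\lambda'^{\,i}
\]
and discrete orthogonality show that the matrix with these entries has norm at most \(N\). This applies to the main block of \(\Delta\). It also bounds the row and the column indexed by \(\zeta\), since \(\zeta^N=1\). Hence \(\|\Delta\|\le(2.01+\sqrt{8\cdot2.01})N\le7N\).

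It follows that \(\sigma_1(X)\le9\eta\le s_1\) and \(\operatorname{rank}X\le N+1\le k_\star\). By the minimality of \(k_\star\),
\[
\sigma_2(X)\le7N\eta/\kappa\le(k_\star-1)\eta/\kappa<s_{k_\star}.
\]
The equation therefore belongs to the class.

Suppose that \(\|X-Y\|\le\eta\). Then \(Y\) is within \(2\eta\) of \(8\eta\,Qe_\zeta e_\zeta^*\hat Q^*\). A leading left singular vector \(x\) of \(Y\) satisfies
\[
6\eta\le\|x^*Y\|\le8\eta\,|x^*Qe_\zeta|+2\eta,
\]
so that \(|x^*Qe_\zeta|\ge1/2\). By Lemma \ref{hide}, this has probability at most \(0.05\) if at most \(10^{-15}N\) queries are made.

Finally, take one ADI step with \(\alpha_1=\overline{\beta}_1=-\zeta/\rho\). The two outer factors in \eqref{adi} are contractions, and the left one annihilates \(Qe_\zeta\). The error is at most \(\|\Delta\|\eta/\kappa\le\eta\). \qed

\subsection*{E. Proof of Theorem \ref{th4}}
Define \(H\) by \(\rho=(H+6)/(H+7)\), so that \(H\) is of order \(\kappa\). Put \(\rho_0=H/(H+6)\) and \(\rho_1=(H+4)/(H+6)\). Then \(\rho_0<\rho_1<\rho\), with gaps of order \(1/H\). Let \(N\) be the largest multiple of \(10^4\) with \(N\le H/2000\). With \(A_1=\rho_0QUQ^*\), take
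\[
A=\begin{bmatrix}A_1&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}Qb\\1\end{bmatrix},\quad C=\begin{bmatrix}\dfrac{(Qb)^*A_1}{2H}&-1\end{bmatrix},\quad\hat A=\frac12,\quad\hat B=\hat C=R=1.
\]
Equation \eqref{dtnare} then reads \(X=zAX+B\), where \(z=1/(2+2CX)\). Put \(x(z)=(I-zA)^{-1}B\) and \(y=1/(\rho_0z)\). A direct computation gives
\[
\Phi(z):=z\big(1+Cx(z)\big)-\frac12=\frac1{2H}\Big(\frac{8\zeta}{y-\zeta}+\chi(y)-H\Big),\qquad\chi(y)=\sum_{\lambda\in\Lambda}\frac{\mu_\lambda\lambda}{y-\lambda}.
\]
A zero \(z_\star\) of \(\Phi\) yields the solution \(X=x(z_\star)\), with \(\hat A_{cl}=z_\star\).

\medskip\noindent\emph{Step 1: the zeros of \(\Phi\).}
The disc \(|z|\le1/\rho_1\) corresponds to the region \(|y|\ge1+4/H\). There, \(2\operatorname{Re}\frac{\lambda}{y-\lambda}\le\frac{|y|^2-1}{|y-\lambda|^2}\), and \eqref{poisson} gives
\[
\operatorname{Re}\chi(y)\le1.005\Big(N+\frac2{|y|-1}\Big)\le0.6H.
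\]
Hence \(|\Phi|\ge1/10\) in the part of this region where \(|y-\zeta|\ge40/H\).

Near \(\zeta\), use the identities
\[
\sum_{\lambda\in\Lambda}\frac\lambda{\zeta-\lambda}=\frac{N\ii}{1-\ii},\qquad\sum_{\lambda\in\Lambda}\frac1{|\zeta-\lambda|^2}=\frac{N^2}2 .
\]
They show that \(\sum_\lambda\xi_\lambda\lambda/(\zeta-\lambda)\) has a mean of modulus at most \(1.1N\) and variance \(N^2/24\). They also give \(|\zeta-\lambda|\ge\sqrt2/N\), so the terms \(8h^0_\lambda\) contribute at most \(8N\) to \(\chi(\zeta)\), by \eqref{gamma}. By Chebyshev's inequality, \(|\chi(\zeta)|\le13N\) with probability at least \(0.99\). The distribution in the theorem is obtained by conditioning on this event.

On the disc \(|y-\zeta|\le40/H\), one has \(|y-\lambda|\ge|\zeta-\lambda|/2\). Therefore \(|\chi(y)-\chi(\zeta)|\le2N\) and \(|\chi(y)|\le H/100\). With \(y_0=\zeta(1+8/H)\),
\[
-2H(y-\zeta)\Phi=H(y-y_0)-(y-\zeta)\chi(y),\qquad|(y-\zeta)\chi(y)|\le0.4 .
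\]
By Rouch\'e's theorem, there is exactly one zero \(y_\star\) with \(|y_\star-y_0|<1/H\), and it is simple. On the rest of the small disc, \(|\Phi|\ge0.6/80\).

Thus \(\Phi\) has exactly one zero \(z_\star\) in \(|z|\le1/\rho_1\). It satisfies \(1/2\le|z_\star|\le\rho\), and \(|\Phi|\ge1/200\) on the circle \(|z|=1/\rho_1\).

\medskip\noindent\emph{Step 2: the solution and its closed loop.}
Let \(X=x(z_\star)\). Its component along \(Qe_\zeta\) has modulus \(\sqrt8\,|y_\star|/|y_\star-\zeta|\), which lies between \(0.3H\) and \(H\). The rest of \(X\) has norm at most \(3N\le0.0015H\).

One has \(1+CX=1/(2z_\star)\), so \(\gamma\le2\|C\|=O(1)\) and \(A_{cl}=A-KC\) with \(K=2z_\star AX\). The resolvent identity gives
\[
\frac{\det(I-zA_{cl})}{\det(I-zA)}=1+zC(I-zA)^{-1}K=\frac{2z_\star\Phi(z)}{z-z_\star}.
\]
This function has no zero in \(|z|\le1/\rho_1\), so \(X\) is stabilizing. On the boundary circle, the function is bounded below by an absolute constant, and \(\|(I-zA)^{-1}\|=O(H)\). By the Sherman--Morrison formula, \(\|(I-zA_{cl})^{-1}\|\le H^{O(1)}\) on that circle. Cauchy's estimate then gives \(\|A_{cl}^i\|\le H^{O(1)}\rho_1^i\). Consequently,
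\[
T=\Big(\sum_{i\ge0}\rho^{-2i}(A_{cl}^i)^*A_{cl}^i\Big)^{1/2}
\]
has condition number \(H^{O(1)}\) and satisfies \(\|TA_{cl}T^{-1}\|\le\rho\). This proves the first statement.

\medskip\noindent\emph{Step 3: one ADI step.}
The first iterate of DTNS-RADI \cite{zulfiqar} is \(v_1\tilde x_1\hat w_1\), where
\[
v_1=(A+\alpha_1I)^{-1}B,\qquad\hat w_1=\frac1{\hat A+\beta_1},\qquad\tilde x_1=\frac{\alpha_1\beta_1-1}{1+\hat w_1Cv_1}.
\]
For \(\alpha_1=-1/z_\star\), one finds \(v_1=-z_\star X\), \(Cv_1=z_\star-\frac12\), and \(\tilde x_1\hat w_1=-1/z_\star\). The iterate equals \(X\) for every \(|\beta_1|>1\).

\medskip\noindent\emph{Step 4: the lower bound.}
A query to \(A\) amounts to a query to \(QUQ^*\), and \(C\) can be computed from \(Qb\) with one more query. If \(\|X-Y\|\le\|X\|/2\), then by Step 2 the normalized first block \(x\) of \(Y\) satisfies \(|x^*Qe_\zeta|\ge1/2\). For a method with at most \(10^{-15}N-1\) queries, Lemma \ref{hide} bounds the conditional probability of this event by \(0.05/0.99<0.1\). Since \(N\) is of order \(\kappa\), the third statement follows. \qed

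\end{document}
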